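\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Learning Decision Trees from the Disagreement\\ of Two Weak Annotators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weak annotator, in this paper, reports the label of a random point near an example instead of the label of the example itself. Suppose that inputs are uniform on $[0,1]^n$, that two annotators sample independently from max-norm balls of the same known constant radius $r$, and that the thresholds of the target lie in $[2r,1-2r]$. We prove that decision trees with otherwise arbitrary real thresholds are then learnable from random examples in polynomial time, as are DNF formulas with a bounded number of thresholds per feature. For trees of logarithmic depth, the result extends to every known input density that changes by at most a constant factor when one feature is changed. Our algorithms use only statistical queries. In that model, learning trees of polynomial size has complexity $n^{\Omega(\log n)}$ given perfect labels, given the majority vote of any number of annotators, or (for $r\le 1/50$) given one perfect and one weak label.
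\end{abstract}

\section{Introduction}

Consider a binary classification task in which every training example is labeled by several fallible annotators. Vembu and Zilles \cite{VZ} proposed treating their disagreement as a signal, on the grounds that it marks the examples near the decision boundary. They used it to weight examples in least-squares regression and to order them for the perceptron. Their appendix, building on Urner \emph{et al.} \cite{UBS} (see also \cite{JHZ}), models an annotator by a ball around the example: her answer is governed by the true labels in the ball, and a larger ball means a weaker annotator. Cheng \emph{et al.} \cite{CAD} later showed that keeping the individual labels can improve statistical rates for linear models. Linear classifiers, however, are already easy to learn from correct labels. A more basic question is whether disagreement can make a problem tractable that appears to be intractable \emph{even with correct labels}.

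In this work, we show that it can. Each of two annotators returns the label of an independent, unobserved, uniformly random point of the max-norm ball around the example. The radius $r$ is a known constant, the same for both, and the thresholds of the target lie in $[2r,1-2r]$. We prove three results.
\begin{itemize}
\item Under the uniform distribution on $[0,1]^n$, decision trees with $s$ leaves are learnable to error $\varepsilon$ in time $\poly(n,s,1/\varepsilon)$. Neither the depth nor the number or spacing of the thresholds is otherwise restricted. The same holds for $s$-term DNF formulas with a bounded number of thresholds per feature (Theorem~\ref{thm:main}).
\item Trees of logarithmic depth are learnable in polynomial time under any known density that changes by at most a constant factor when one feature is changed. The features need not be independent (Theorem~\ref{thm:dependent}).
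\item Statistical query learners, which include ours, have complexity $n^{\Omega(\log n)}$ on trees of polynomial size if they see only a majority vote. For $r\le1/50$, the same is true if one of our two annotators is replaced by a perfect one (Theorem~\ref{thm:lower}).
\end{itemize}
The error is measured against the true labels. The hypotheses are not themselves trees, and the degrees of the polynomials depend on $r$.

From correctly labeled uniform examples, trees and DNF formulas of size $s$ over Boolean features can be learned to constant error in time $n^{O(\log s)}$ \cite{EH,Ver}. To our knowledge, only the constant in the exponent has been improved, even for functions of $\log s$ features \cite{MOS,Val}. The bound is tight for statistical queries \cite{Kea,BFJKMR}. Polynomial time is known with membership queries \cite{KM,Jac}, with input distributions chosen by the learner \cite{BF}, with examples that follow a random walk \cite{BMOS}, and under randomly perturbed product distributions \cite{KT,KST}. Each of these models changes how the inputs are produced. In our first result the inputs stay independent and uniform, and only the labeling changes.

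Several of our tools come from this literature. We grow sets of features one element at a time, as in \cite{BF,BMOS,KT}. The closest precedent is the work of Andoni \emph{et al.} \cite{APVZ}, who learn sparse polynomials by correlating with the \emph{square} of a real-valued label. The square of a binary label is constant, but the product of two independent labels estimates the square of their mean. Undoing input noise one Fourier coefficient at a time follows Bshouty \emph{et al.} \cite{BJT}, and our last step is Feldman's reconstruction from large coefficients \cite{Fel}. The new ingredient is Lemma~\ref{lem:key}. It shows that the signal in the disagreement cannot cancel, even when the blurred thresholds overlap heavily. Its proof uses Smolyak's sparse grid formula \cite{Smo}.

\subsection{Problem Definition and Notation}

Fix $r\in(0,1/4]$. A \emph{cut} is a test $x_i>\theta$ with $\theta\in[2r,1-2r]$. All trees and formulas are built from cuts, which are unknown to the learner. A \emph{box} is a conjunction of cuts and negated cuts, and its \emph{width} is the number of features it mentions. Given a target $f:\R^n\to\{\pm1\}$, the learner receives independent examples $(x,y^{(1)},y^{(2)})$ with
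\[
y^{(1)}=f(x+\xi^{(1)}),\qquad y^{(2)}=f(x+\xi^{(2)}).
\]
The perturbations $\xi^{(1)},\xi^{(2)}$ are hidden, uniform on $[-r,r]^n$, and independent of each other and of $x$. Unless stated otherwise, $x$ is uniform on $[0,1]^n$, and inner products and norms refer to this distribution. Given $\varepsilon,\delta\in(0,1/2)$, the goal is to find, with probability at least $1-\delta$, an efficiently computable $h$ with $\Pr[h(x)\ne f(x)]\le\varepsilon$. Operations on real numbers have unit cost. Some restriction on the range of the thresholds is needed: a square wave of period $2r$ on the whole line produces the same labels as its negation.

A \emph{$q$-grid function}, for $q\geq1$, is a real function of the outcomes of a set of cuts that has at most $q$ cuts per feature. We call $f$ \emph{$(N,q)$-simple} if it is a sum of $N$ such functions, each with its own set of cuts. We call $f$ a \emph{vote of weight $s$} if $f=\sgn V$, where $V=\sum_j v_j\one_{B_j}$ for boxes $B_j$, $|V|\ge1$, and $\sum_j|v_j|\le s$. A tree with $s$ leaves is $(s,2)$-simple and is a vote of weight $s$. A DNF formula with terms $B_1,\dots,B_s$ and at most $q$ cuts per feature is $(1,q)$-simple and is a vote of weight $2s+1$, with $V=2\sum_j\one_{B_j}-1$.

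Let $K$ denote averaging over the ball of radius $r$, in any dimension, and put $G=Kf$. Then
\begin{equation}\label{eq:moments}
\E[y^{(1)}\mid x]=G(x),\qquad \E[y^{(1)}y^{(2)}\mid x]=1-2\Pr[y^{(1)}\ne y^{(2)}\mid x]=G(x)^2 .
\end{equation}
For a set $I$ of features, write $x_I$ for the coordinates in $I$, $x_{-I}$ for the others, and $\partial_I=\prod_{i\in I}\partial/\partial x_i$.

We use the orthonormal cosine basis $\phi_0=1$ and $\phi_\nu(t)=\sqrt2\cos(\pi\nu t)$ for $\nu\geq1$. For $\alpha\in\N^n$, put $\phi_\alpha(x)=\prod_i\phi_{\alpha_i}(x_i)$ and $\hat f(\alpha)=\ip{f}{\phi_\alpha}$. The \emph{support} of $\alpha$ is $\{i:\alpha_i\neq0\}$. For positive integers $d$ and $M$, let
\[
A=\Big\{\alpha\in\N^n:\ \text{the support of $\alpha$ has size at most } d,\ \ \prod_i(1+\alpha_i)\le M\Big\}.
\]
At most $M^2(\sum_{\nu\ge0}(1+\nu)^{-2})^d\le2^dM^2$ members of $A$ are supported inside any given set of $d$ features.

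\section{Learning from Two Noisy Labels}\label{sec:method}

The parity $f(x)=\prod_{i\in S}\sgn(x_i-1/2)$ shows why disagreement helps. Here $G(x)=\prod_{i\in S}\mu(x_i)$, where $\mu$ is a ramp that rises from $-1$ to $1$ around $1/2$. Since $\mu$ has mean zero, one label is independent of every proper subset of the features in $S$. But $G^2$ is a product of nonnegative factors, so the annotators disagree more often when any one feature in $S$ is near $1/2$.

General trees are harder. A feature can carry nearly $s$ cuts, and the effects of overlapping ramps can cancel. One could look for the signal on a cell that avoids the endpoints of all ramps. In $k$ features, such a cell may have volume $s^{-\Omega(k)}$, which is too small when $k$ is logarithmic. We will show that cells of inverse-polynomial volume suffice.

A dyadic interval of \emph{level} $\ell$ is an interval $J=[a,a+2^{-\ell})\subseteq[0,1]$ with $2^\ell a$ an integer. Its quadratic Legendre polynomial is
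\[
P_J(t)=\sqrt{5\cdot2^\ell}\,(6v^2-6v+1)\,\one_J(t),\qquad v=2^\ell(t-a).
\]
This function has unit norm and is orthogonal to $1$ and $t$. Since $\int_0^1v^2(6v^2-6v+1)\,dv=1/30$, every $w$ that is a polynomial of degree at most two on $J$ satisfies
\begin{equation}\label{eq:legendre}
12\sqrt5\cdot2^{5\ell/2}\,\ip{w}{P_J}=w''|_J .
\end{equation}
A \emph{cell on $I$} is a product $J=\prod_{i\in I}J_i$ of dyadic intervals, and its level is the \emph{sum} of their levels. For $I\neq\emptyset$, put $P_J(x)=\prod_{i\in I}P_{J_i}(x_i)$ and
\[
c_J=\E[G^2P_J]=\E[y^{(1)}y^{(2)}P_J(x)]=-2\,\E\big[\one\{y^{(1)}\ne y^{(2)}\}\,P_J(x)\big].
\]
Thus $c_J$ depends only on where the annotators disagree.

The algorithm has parameters $d,M,D,\tau,\gamma$, which are set in the next section. It uses functions $\psi_\alpha$, constructed in the Appendix, for which $\E[y^{(1)}\psi_\alpha(x)]=\hat f(\alpha)$.
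\begin{enumerate}
\item \emph{Select sets of features.} Start with $\Ical=\{\emptyset\}$. For $k=1,\dots,d$, consider each set $I$ of size $k$ obtained by adding one feature to a member of $\Ical$. Estimate $c_J$ to within $\tau/4$ for all cells $J$ on $I$ of level at most $D$. Add $I$ to $\Ical$ if some estimate has magnitude at least $3\tau/4$.
\item \emph{Estimate coefficients.} For each $\alpha\in A$ with support in $\Ical$, let $\tilde f(\alpha)$ estimate $\E[y^{(1)}\psi_\alpha(x)]$ to within $\gamma$. Put $\tilde f(\alpha)=0$ for all other $\alpha$.
\item \emph{Fit a classifier.} Start with $g=0$ and repeat the following. Compute a sparse vector $\tilde g$ that is within $\gamma$ of $\hat g$ on $A$. If some $\alpha\in A$ has $|\tilde f(\alpha)-\tilde g(\alpha)|>4\gamma$, add $2\gamma\sgn(\tilde f(\alpha)-\tilde g(\alpha))\phi_\alpha$ to $g$ and clip the result to $[-1,1]$. Otherwise return $h=\sgn g$.
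\end{enumerate}

\section{Running Time Analysis}

In this section, we prove that the algorithm is correct and efficient, and then adapt it to dependent features. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $x$ be uniform on $[0,1]^n$, and let both annotators have radius $r\in(0,1/4]$. Suppose that $f$ is $(N,q)$-simple and is a vote of weight $s$, with all thresholds in $[2r,1-2r]$. Let the integer $d\ge1$ be either an upper bound on the widths of the boxes in the vote, or at least $\ln(2s/\varepsilon)/(2r)$. Put
\[
C=\frac{Ns}{\varepsilon}\Big(\frac qr\Big)^d .
\]
Given $r,N,q,s,d,\varepsilon,\delta$, the algorithm uses $C^{O(1)}\log(n/\delta)$ examples, runs in time $\poly(n,C,\log(1/\delta))$, and with probability at least $1-\delta$ returns $h$ with $\Pr[h(x)\ne f(x)]\le\varepsilon$.

In particular, for fixed $r$, trees with $s$ leaves are learnable in time $\poly(n,s,1/\varepsilon,\log(1/\delta))$. So are $s$-term DNF formulas with at most $q$ cuts per feature, for fixed $r$ and $q$.
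\end{theorem}

The proof rests on three lemmas. The first says that whenever a set of features interacts in $G$, the disagreement shows it on a cell that is not too small.

\begin{lemma}\label{lem:key}
Let $f$ be $(N,q)$-simple with $|f|\le1$, let $1\le|I|\le d$, and let $0<\beta\le1$. Put
\begin{equation}\label{eq:Dtau}
D=\Big\lceil2\log_2\frac{4N^2(7q/r^2)^d}{\beta}\Big\rceil,\qquad \tau=\frac\beta2\,54^{-d}\,2^{-7D/2}.
\end{equation}
Suppose that $x_I$ is uniform and independent of $x_{-I}$, which may have any distribution. If $\E[(\partial_IG)^2]\ge\beta$, then $|\E[G^2P_J]|\ge\tau$ for some cell $J$ on $I$ of level at most $D$.
\end{lemma}

\begin{proof}
Let $k=|I|$. Write $f=\sum_{j=1}^Nf_j$ as a sum of $q$-grid functions, and put $G_j=Kf_j$. For $u\in[0,1]^I$, define
\[
H(u)=\E[G^2\mid x_I=u]=\sum_{j,j'}H_{jj'}(u),\qquad H_{jj'}(u)=\E[G_jG_{j'}\mid x_I=u].
\]
Averaging turns a cut at $\theta$ into a piecewise linear function with breakpoints $\theta\pm r$. Hence $H_{jj'}$ is a finite linear combination of products $\prod_{i\in I}w_i(u_i)$, where each $w_i$ is piecewise quadratic with breakpoints in a set $Z^{jj'}_i$ of size at most $4q$.

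Away from all breakpoints, $G$ is affine in each coordinate of $I$. The coefficient of $\prod_{i\in I}x_i^2$ in $G^2$ is then $(\partial_IG)^2$, so
\begin{equation}\label{eq:positive}
\partial_I^2H(u)=2^ke(u),\qquad\text{where } e(u)=\E[(\partial_IG)^2\mid x_I=u].
\end{equation}

We first choose a good point $u$. The identity $(Kw)'(t)=(w(t+r)-w(t-r))/(2r)$ gives $|\partial_IG|\le r^{-k}$. Thus $0\le e\le r^{-2d}$ and $\E e\ge\beta$, which imply
\begin{equation}\label{eq:large}
\Pr_u[e(u)\ge\beta/2]\ge\beta r^{2d}/2 .
\end{equation}
Let $\lambda_i^{jj'}$ be the least level at which the dyadic interval containing $u_i$ misses $Z_i^{jj'}$. For uniform $u$ we have $\Pr[\lambda_i^{jj'}>\ell]\le4q\,2^{-\ell}$, and therefore
\[
\E\,2^{\lambda_i^{jj'}/2}\le1+\sum_{\ell\ge0}\big(2^{(\ell+1)/2}-2^{\ell/2}\big)\,4q\,2^{-\ell}=1+4\sqrt2\,q\le7q .
\]
For a fixed pair $(j,j')$, these variables are independent across $i$. By Markov's inequality and a union bound, the probability that some pair has $\sum_i\lambda_i^{jj'}>D$ is at most $N^2(7q)^d2^{-D/2}\le\beta r^{2d}/4$. Comparing with \eqref{eq:large}, we can fix a point $u$, none of whose coordinates is a breakpoint or a dyadic rational, such that
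\begin{equation}\label{eq:good}
e(u)\ge\beta/2\qquad\text{and}\qquad\sum_{i\in I}\lambda_i^{jj'}\le D\quad\text{for all }j,j'.
\end{equation}

Each $H_{jj'}$ is now a polynomial on a cell of level at most $D$ around $u$, but the shape of this cell depends on the pair. We next give a single linear formula that differentiates all the $H_{jj'}$ exactly. Let $\Lambda_{i,\ell}$ be the functional on the left of \eqref{eq:legendre}, acting on coordinate $i$, for the interval of level $\ell$ that contains $u_i$. Put $\Delta_{i,0}=\Lambda_{i,0}$ and $\Delta_{i,\ell}=\Lambda_{i,\ell}-\Lambda_{i,\ell-1}$ for $\ell\ge1$, and form Smolyak's combination
\[
\mathcal S=\sum_{\ell\in\N^I:\ \sum_i\ell_i\le D}\ \bigotimes_{i\in I}\Delta_{i,\ell_i}.
\]
Fix a pair $(j,j')$ and abbreviate $\lambda_i=\lambda_i^{jj'}$. For each factor $w_i$ in $H_{jj'}$, equation \eqref{eq:legendre} gives $\Lambda_{i,\ell}w_i=w_i''(u_i)$ whenever $\ell\ge\lambda_i$. So $\Delta_{i,\ell}w_i=0$ for $\ell>\lambda_i$, and only multi-indices with $\ell_i\le\lambda_i$ for all $i$ contribute to $\mathcal SH_{jj'}$. By \eqref{eq:good}, all of these occur in $\mathcal S$. The sum therefore telescopes in every coordinate:
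\[
\mathcal SH_{jj'}=\Big(\bigotimes_{i\in I}\Lambda_{i,\lambda_i}\Big)H_{jj'}=\partial_I^2H_{jj'}(u).
\]
Since $\mathcal S$ does not depend on the pair, summing and using \eqref{eq:positive} and \eqref{eq:good} gives $\mathcal SH\ge2^k\beta/2$.

Finally, $\mathcal S$ has $\binom{D+k}{k}\le2^{D+k}$ summands. Applied to $H$, each expands into at most $2^k$ terms. Each term has magnitude at most $27^k2^{5D/2}|\ip{H}{P_J}|$ for some cell $J$ of level at most $D$. Hence one such cell has
\[
|\E[G^2P_J]|=|\ip{H}{P_J}|\ge\frac{2^k\beta/2}{2^{D+2k}\,27^k\,2^{5D/2}}\ge\tau. \qedhere
\]
\end{proof}

The other two lemmas are proved in the Appendix. One undoes the averaging, and the other is the search of \cite{KM,GL} in the cosine basis.

\begin{lemma}\label{lem:dual}
For each $\nu\ge1$ there is an explicit Lipschitz function $\Psi_\nu$ on $[0,1]$, vanishing at $0$ and $1$, such that both $\Psi_\nu$ and $\psi_\nu=\Psi_\nu'$ have magnitude at most $3(1+\nu)/r$, and
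\[
\int_0^1\psi_\nu\cdot Kw=\int_0^1\phi_\nu\,w
\]
for every step function $w$ on $\R$ whose jumps lie in $[2r,1-2r]$. The identity also holds for $\nu=0$ with $\psi_0=1$.
\end{lemma}

\begin{lemma}\label{lem:km}
Given the ability to evaluate $g:[0,1]^n\to[-1,1]$, one can list, with probability $1-\delta$ and in time $\poly(n,2^d,M,1/\gamma,\log(1/\delta))$, the nonzero entries of a vector $\tilde g$ with $|\tilde g-\hat g|\le\gamma$ on $A$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
M=\big\lceil(4s\,5^{d/2}/\varepsilon)^4\big\rceil,\qquad \gamma=\frac{\varepsilon}{12s\,2^{d/2}M},\qquad W=(3/r)^dM,\qquad\beta=(\gamma/W)^2,
\]
and take $D$ and $\tau$ from \eqref{eq:Dtau}. Since $q/r\ge4$, the numbers $M$, $1/\gamma$, $W$, $2^D$ and $1/\tau$ are all $C^{O(1)}$. Let $\psi_\alpha(x)=\prod_i\psi_{\alpha_i}(x_i)$, so that $|\psi_\alpha|\le W$ for $\alpha\in A$.

A set of at most $d$ features carries at most $2^{2D+d}$ cells of level at most $D$, and these have $|P_J|\le5^{d/2}2^{D/2}$. All statistics in Steps 1 and 2 thus come from a fixed family of $(n+1)^dC^{O(1)}$ functions, each bounded by $C^{O(1)}$. By Hoeffding's inequality, $C^{O(1)}\log(n/\delta)$ examples give all of them the required accuracy with probability $1-\delta/2$. We divide the remaining $\delta/2$ among the calls to Lemma~\ref{lem:km}, and assume from now on that all estimates are accurate.

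We first show that $\Ical$ is small. Each nonempty $I\in\Ical$ has a cell with $|c_J|\ge\tau/2$. Functions $P_J$ on different sets of features are orthonormal, because all their factors have mean zero. Bessel's inequality for $G^2$ gives $|\Ical|\le1+4/\tau^2$. Hence Steps 1 and 2 run in the stated time.

Next, we show that $\Ical$ misses no large coefficient. The target is a linear combination of products of step functions, so Lemma~\ref{lem:dual} gives
\[
\hat f(\alpha)=\ip{G}{\psi_\alpha}=\E[y^{(1)}\psi_\alpha(x)].
\]
Let $\alpha\in A$, and let $I$ be any nonempty subset of its support. Integrating by parts in the coordinates of $I$ gives
\begin{equation}\label{eq:parts}
|\hat f(\alpha)|=\Big|\E\Big[\partial_IG\cdot\prod_{i\in I}\Psi_{\alpha_i}(x_i)\prod_{i\notin I}\psi_{\alpha_i}(x_i)\Big]\Big|\le W\,\E|\partial_IG| .
\end{equation}
If $|\hat f(\alpha)|\ge\gamma$, then $\E[(\partial_IG)^2]\ge\beta$. By Lemma~\ref{lem:key}, every such $I$ passes the test in Step 1 once it is considered. By induction on $|I|$, all of them enter $\Ical$, including the support itself. It follows that $|\tilde f-\hat f|\le\gamma$ throughout $A$.

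Whenever Step 3 makes an update, $\hat f(\alpha)-\hat g(\alpha)$ has magnitude at least $2\gamma$ and has the sign of the update. So $\|f-g\|^2$ falls by at least $8\gamma^2-4\gamma^2$, and clipping cannot raise it. Initially $\|f-g\|^2=1$. The loop therefore stops after at most $1/(4\gamma^2)$ updates, and at that point $|\hat f-\hat g|\le6\gamma$ on $A$.

It remains to bound the error. The cosine coefficients $b_\nu$ of the indicator of an interval satisfy $|b_0|\le1$ and $|b_\nu|\le1/\nu$ for $\nu\geq1$. Hence $\sum_\nu b_\nu^2\sqrt{1+\nu}\le5$. Multiplying over the features of a box $B$ of width at most $d$, we obtain
\begin{equation}\label{eq:tail}
\sum_{\alpha\notin A}\widehat{\one_B}(\alpha)^2\le5^dM^{-1/2}.
\end{equation}
Such a box has at most $2^dM^2$ nonzero coefficients in $A$. By the Cauchy--Schwarz inequality,
\[
|\ip{f-g}{\one_B}|\le6\gamma\,2^{d/2}M+2\cdot5^{d/2}M^{-1/4}\le\varepsilon/s .
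\]
A wider box occurs in the vote only if $d\ge\ln(2s/\varepsilon)/(2r)$. Its volume is at most $(1-2r)^d\le\varepsilon/(2s)$, so again $|\ip{f-g}{\one_B}|\le\varepsilon/s$. Since $f(f-g)\ge0$ and $fV\ge1$, we conclude that
\[
\Pr[h\ne f]\le\E|f-g|\le\ip{f-g}{V}\le\varepsilon .
\]
For the last assertions, take $d=\lceil\ln(2s/\varepsilon)/(2r)\rceil$. Then $(q/r)^d\le(q/r)(2s/\varepsilon)^{\ln(q/r)/(2r)}$.
\end{proof}

Note that careless annotators can be accommodated too. If each label is also flipped independently with a known probability $\eta<1/2$, the two expectations in \eqref{eq:moments} are multiplied by $1-2\eta$ and its square. The theorem then holds with an extra factor $\poly(1/(1-2\eta))$.

A few verified labels can replace exact knowledge of the radius. Suppose only a bound $r\ge r_0>0$ is known, and let $m$ examples suffice for every radius in $[r_0,1/4]$. Run the algorithm, within its time bound, for each radius on a grid that starts at $r_0$ and has spacing $\delta r_0/(2nm)$. For the largest grid point $\rho\le r$, the perturbations of radii $\rho$ and $r$ are at total variation distance $1-(\rho/r)^n\le\delta/(2m)$. That run therefore succeeds with probability at least $1-2\delta$. Then $O(\varepsilon^{-2}\log(nm/(\delta r_0)))$ correctly labeled random examples select a run with error at most $2\varepsilon$, with overall probability at least $1-3\delta$.

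The analysis so far assumes independent features. Lemma~\ref{lem:key}, however, puts no condition on the distribution of $x_{-I}$. For shallow trees, this lets us handle dependent features.

\begin{theorem}\label{thm:dependent}
Let $x$ have a positive density $p$ on $[0,1]^n$ such that $p(x)\le\Gamma p(x')$ whenever $x$ and $x'$ differ in one coordinate. Suppose that the learner can evaluate ratios of values of $p$, and that both annotators have radius $r\in(0,1/4]$. Let $f$ be a tree with $s$ leaves, at most $d\geq1$ distinct features on each path, and thresholds in $[2r,1-2r]$. Given $\Gamma,r,s,d,\varepsilon,\delta$, one can find, with probability at least $1-\delta$, a classifier $h$ with $\Pr_{x\sim p}[h(x)\ne f(x)]\le\varepsilon$ in time
\[
\poly\big(n,s,1/\varepsilon,(\Gamma/r)^d,\log(1/\delta)\big).
\]
\end{theorem}

For instance, $p$ may be a known Markov random field proportional to $\exp(\sum_{i<j}a_{ij}x_ix_j)$, where $(a_{ij})$ is symmetric and $\sum_j|a_{ij}|\le\ln\Gamma$ for all $i$.

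\begin{proof}
We first reweight the examples. Given an input $x\sim p$ and a set $I$ of size at most $d$, draw $u$ uniformly from $[0,1]^I$ and put $z=(u,x_{-I})$. Give the example the weight $p(z)/p(x)\le\Gamma^d$. Under the weighted law, $z\sim p$, $x_{-I}=z_{-I}$, and $x_I$ is uniform and independent of $z$. Write $\E_I$ for expectation under this law.

Run Step 1 with $c_J=\E_I[y^{(1)}y^{(2)}P_J(x)]$. The function $G^2$ is a sum of $s^2$ terms, each depending only on the features of two leaves. So $c_J=0$ unless $I$ is contained in the features of some two leaves. With accurate estimates, this gives $|\Ical|\le s^24^d$.

Next, we expand $f$ around the point $z$. Let $\kappa_t(w)$ be the mean of $w$ over $[t-r,t+r]\cap[0,1]$. Then $|\kappa_t(w)|\le r^{-1/2}\|w\|$, and $\kappa_t(w)=(Kw)(t)$ for step functions with jumps in $[2r,1-2r]$. Every $w\in L^2[0,1]$ satisfies
\[
w=\kappa_t(w)+\sum_{\nu\ge1}\hat w(\nu)\big(\phi_\nu-\kappa_t(\phi_\nu)\big).
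\]
Apply this with $t=z_i$ to each factor of each leaf, and use Lemma~\ref{lem:dual}. Writing $S$ for the support of $\alpha$, we get $f=\sum_\alpha b_\alpha(z)\chi_\alpha(\cdot\,;z)$ for every $z$, where
\[
b_\alpha(z)=\int_{[0,1]^S}G(v,z_{-S})\,\psi_\alpha(v)\,dv,\qquad
\chi_\alpha(x;z)=\prod_{i\in S}\big(\phi_{\alpha_i}(x_i)-\kappa_{z_i}(\phi_{\alpha_i})\big).
\]

For a single leaf, the coefficients in this expansion obey the bound \eqref{eq:tail}, whose proof used only $|b_0|\le1$ and $|b_\nu|\le1/\nu$. In one coordinate, the map $(b_\nu)\mapsto b_0+\sum_{\nu\geq1}b_\nu(\phi_\nu-\kappa_t(\phi_\nu))$ from $\ell^2$ to $L^2$ has norm at most $1+r^{-1/2}\le1/r$. Also, every marginal of $p$ on at most $d$ features has density at most $\Gamma^d$. Truncating to $A$ and averaging over $z\sim p$ therefore gives
\[
\E_{x\sim p}\Big|f(x)-\sum_{\alpha\in A}T_\alpha(x)\Big|\le s\,(5\Gamma)^{d/2}r^{-d}M^{-1/4},\qquad T_\alpha(x)=\E_{z}[b_\alpha(z)\chi_\alpha(x;z)].
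\]
Choose the least integer $M$ that makes this bound at most $\varepsilon/3$.

At most $R=s\,2^dM^2$ of the functions $b_\alpha$ with $\alpha\in A$ are nonzero, and $|\chi_\alpha|\le3^d$. Put $\gamma=\varepsilon/(3^{d+1}R)$. Dropping any collection of terms with $\E_z|b_\alpha(z)|\le\gamma$ costs at most another $\varepsilon/3$.

Now suppose that $\alpha\in A$ has $\E_z|b_\alpha(z)|>\gamma$, and let $\emptyset\ne I\subseteq S$. Integration by parts as in \eqref{eq:parts} gives $\E_S[(\partial_IG)^2]\ge(\gamma/W)^2$, with $W=(3/r)^dM$. The density of $x$ under $\E_S$ is the average, over the coordinates in $S\setminus I$, of its density under $\E_I$. It is therefore at most $\Gamma^d$ times the latter, and
\[
\E_I[(\partial_IG)^2]\ge\beta:=\Gamma^{-d}(\gamma/W)^2.
\]
Take $D$ and $\tau$ from \eqref{eq:Dtau} with this $\beta$, $N=s$ and $q=2$. Lemma~\ref{lem:key} and induction on $|I|$ give $S\in\Ical$. Thus the sum of $T_\alpha$ over the $\alpha\in A$ with support in $\Ical$ is within $2\varepsilon/3$ of $f$ in $L^1(p)$.

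Finally, we estimate this sum. Expanding $\chi_\alpha$ gives
\[
T_\alpha(x')=\sum_{F\subseteq S}(-1)^{|F|}\ \E_S\Big[y^{(1)}\psi_\alpha(x)\prod_{i\in F}\kappa_{z_i}(\phi_{\alpha_i})\Big]\prod_{i\in S\setminus F}\phi_{\alpha_i}(x'_i).
\]
At most $|\Ical|\,4^dM^2$ expectations are needed, and each is the mean of a weighted statistic bounded by $(2\Gamma)^dW$. By Hoeffding's inequality, within the stated time and with probability $1-\delta$, the estimates in Step 1 are accurate and fresh examples yield a function $g$ that is uniformly within $\varepsilon/3$ of the sum. Then $h=\sgn g$ has error at most $\E_{x\sim p}|f-g|\le\varepsilon$.
\end{proof}

\section{Lower Bound Analysis}

We now compare two weak labels with other kinds of supervision. Let $o$ denote the labels supplied with an input $x$. A \emph{statistical query} learner \cite{Kea} chooses functions $Q$ with $|Q|\le1$ and receives $\E[Q(x,o)]$ up to an adversarial error of at most $t$, the \emph{tolerance}. Our algorithms use the data only to estimate means of bounded statistics. So for fixed $r$ and trees of polynomial size, Theorem~\ref{thm:main} needs polynomially many queries of inverse-polynomial tolerance.

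The next theorem uses the orthogonality argument of Blum \emph{et al.} \cite{BFJKMR}. The case of a single perfect annotator is their result.

\begin{theorem}\label{thm:lower}
Let $x$ be uniform on $[0,1]^n$ and $1\le k\le n$. Consider either of the following settings.
\begin{enumerate}
\item[(a)] The target is a tree with $2^k$ leaves. Any number of independent annotators, with any radii in $[0,1/4]$, label $x$. A fixed, possibly randomized rule combines their answers into one label $o\in\{\pm1\}$, and the expected output of the rule changes sign when all answers do. Majority vote with random tie-breaking is an example.
\item[(b)] The target is a tree with at most $(2/r)^k$ leaves, where $0<r\le1/50$. The learner sees $o=(f(x),y)$, where $y$ comes from an annotator of radius $r$.
\end{enumerate}
If a learner makes $T$ queries of tolerance $t$ and, for every such target, attains error at most $1/4$ with probability at least $2/3$, then
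\[
\frac{3T}{t^2}+4\ge\frac23\binom nk .
\]
In particular, for fixed $r$ and trees with at most $n$ leaves, $T/t^2\ge n^{\Omega(\log n)}$.
\end{theorem}

\begin{proof}
We use the targets $f_S(x)=\prod_{i\in S}w(x_i)$ with $|S|=k$, where $w$ is a $\pm1$-valued step function that is odd about $1/2$ almost everywhere. These targets are orthonormal. Let $1+\rho_S(x,o)$ be the density of $(x,o)$ relative to the null law, under which $x$ and $o$ are independent and uniform. It depends on $x$ only through $x_S$. We will choose $w$ so that $\rho_S$ integrates to zero in each $x_i$ with $i\in S$, and $\|\rho_S\|^2\le3$.

In setting (a), take $w(u)=\sgn(u-1/2)$. Then $\rho_S=o\,\E[o\mid x]$. Replacing $x_i$ by $1-x_i$, for $i\in S$, negates all the answers in distribution. It therefore negates $\rho_S$, as required.

In setting (b), we have
\[
\rho_S=o_1f_S+o_2\,Kf_S+o_1o_2\,f_S\cdot Kf_S .
\]
The three terms are orthogonal and bounded by one. Oddness gives $\int_0^1w=\int_0^1Kw=0$, so it suffices to arrange $\int_0^1w\cdot Kw=0$. Put $b=2r/3$ and $\sigma(u)=(-1)^{\lfloor(u-1/2)/b\rfloor}$. For $0\le a\le1/2-2r$, let $w_a(u)$ equal $\sigma(u)$ when $|u-1/2|<a$, and $\sgn(u-1/2)$ otherwise. This function is odd about $1/2$, has its jumps in $[2r,1-2r]$, and has at most $2/r$ pieces. So $f_S$ is a tree of the permitted size.

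The integral $\int_0^1w_a\cdot Kw_a$ is continuous in $a$ and positive at $a=0$. The averaging window has length $3b$, and removing one full period of $\sigma$ from it gives
\[
(K\sigma)(u)=-\frac1{3b}\int_{u-b/2}^{u+b/2}\sigma .
\]
Hence $\sigma\cdot K\sigma$ is nonpositive and $b$-periodic, with mean $-1/6$. At $a=1/2-2r$, it agrees with $w_a\cdot Kw_a$ on $[3r,1-3r]$. This interval contains whole periods of total length at least $1-7r$, so the integral is at most $6r-(1-7r)/6<0$. Some intermediate $a$ makes the integral vanish, and we take $w=w_a$.

In both settings the functions $\rho_S$ are now pairwise orthogonal. By Bessel's inequality, for any query, at most $3/t^2$ sets $S$ give an expectation that is more than $t$ away from the null expectation. Let the oracle return the null expectation whenever that is allowed. Fix the learner's random choices, and let $h$ be its output when it receives only null answers. It returns this same $h$ for all but $3T/t^2$ sets $S$. Error at most $1/4$ means $\ip{h}{f_S}\ge1/2$, which holds for at most four sets. Averaging over $S$ and over the random choices proves the inequality. The last assertion follows by taking $k=\Theta(\log n)$.
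\end{proof}

With a single annotator, the difficulty is not confined to statistical queries. Given a uniform example $(z,F(z))$ of a tree $F$ on $\{\pm1\}^n$, draw $(x,\xi)$ coordinatewise, conditioned on $\sgn(x_i+\xi_i-1/2)=z_i$. Then $(x,F(z))$ is a singly annotated example of the corresponding tree with all cuts at $1/2$. Evaluating a learned classifier at a random point of the orthant specified by $z$ predicts $F(z)$ with the same error. A polynomial-time version of Theorem~\ref{thm:main} with one annotator would thus solve the classical problem of learning trees from uniform random examples.

\section{Concluding Remarks}

Vembu and Zilles argued that annotator disagreement should be used in learning. In the ball model studied here, it can change the complexity of the problem. For statistical query learners, two equally weak annotators make decision trees learnable in polynomial time, while perfect labels and majority votes do not. The advantage is a worst-case one: our polynomials have large degree, and we make no claim about practical performance.

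Several questions remain open. Our bound for trees of depth $d$ contains the factor $(1/r)^{O(d)}$, and we do not know whether $2^{O(d)}\poly(1/r)$ is possible. For DNF formulas with an unrestricted number of cuts per feature, Theorem~\ref{thm:main} with $q=2s$ gives only $\poly(n)\,(s/\varepsilon)^{O(\log s)}$ for fixed $r$ and $\delta$. Finally, Lemma~\ref{lem:key} uses the fact that uniform perturbations turn cuts into piecewise linear functions, and Theorem~\ref{thm:dependent} uses knowledge of the input density. We leave other perturbation laws and unknown densities for future work.

\section*{Appendix: Estimating the Cosine Coefficients}

The algorithm needs the coefficients of the target, which it sees only through the annotators, and of its current hypothesis, which it can evaluate anywhere. We treat these in turn.

\subsubsection*{Estimating the coefficients of the target (proof of Lemma~\ref{lem:dual}).}

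By linearity, it suffices to consider $w=1$ and $w=\one_{(\theta,\infty)}$ with $\theta\in[2r,1-2r]$. In the second case, $Kw$ is a ramp of slope $1/(2r)$ on $[\theta-r,\theta+r]$. Both cases give $\int_0^1Kw=\int_0^1w$, which is the claim for $\nu=0$.

For $\nu\ge1$, let $\Phi(t)=\sqrt2\sin(\pi\nu t)/(\pi\nu)$. Let $\phi^+(t)$ equal $\sqrt2\cos(\pi\nu t)$ for $t\ge-1/(2\nu)$ and zero otherwise. This function is Lipschitz, because the cosine vanishes at $-1/(2\nu)$. Define
\[
U(t)=-\frac{\sqrt2}{\pi\nu}+2r\sum_{j\ge0}\phi^+\big(t-(2j+1)r\big),\qquad
\Psi_\nu(t)=U(t)\,\min\Big\{1,\frac tr,\frac{1-t}r\Big\}.
\]
For $t\le1$, the number of nonzero summands, multiplied by $2r$, is at most $3/2+r\le7/4$. Hence $|U|\le3$ and $|U'|\le8\nu$ there. On $[0,1]$ this gives $|\Psi_\nu|\le3$ and $|\psi_\nu|\le8\nu+3/r\le3(1+\nu)/r$.

By telescoping, $(KU)'(t)=(U(t+r)-U(t-r))/(2r)=\phi^+(t)$. Far to the left, $KU$ equals $-\sqrt2/(\pi\nu)=\Phi(-1/(2\nu))$. Integrating shows that $KU=\Phi$ on $[0,\infty)$.

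For $w=1$, both sides of the claimed identity vanish. For $w=\one_{(\theta,\infty)}$, note that $\Psi_\nu=U$ on $[\theta-r,\theta+r]\subseteq[r,1-r]$. Integration by parts gives
\[
\int_0^1\psi_\nu\cdot Kw=-\frac1{2r}\int_{\theta-r}^{\theta+r}U=-\Phi(\theta)=\int_\theta^1\phi_\nu .
\]
This proves the lemma. \hfill$\square$

\subsubsection*{Estimating the coefficients of the hypothesis (proof of Lemma~\ref{lem:km}).}

Call $a\in\N^j$ a \emph{prefix} if padding it with zeros gives a member of $A$. Its \emph{weight} is the sum of $\hat g(\alpha)^2$ over all $\alpha\in\N^n$ that begin with $a$. By Parseval's identity, the weight equals
\[
\E\big[g(u,z)\,g(u',z)\,\phi_a(u)\,\phi_a(u')\big],
\]
where $u,u'\in[0,1]^j$ and $z\in[0,1]^{n-j}$ are independent and uniform. The integrand is bounded by $2^d$, so sampling estimates the weight to within $\gamma^2/4$.

Start from the empty prefix. For $j=1,\dots,n$, extend each retained prefix in the at most $M$ possible ways, and retain the extensions whose estimated weight is at least $3\gamma^2/4$. The weights of the prefixes of one length sum to at most one, so at most $2/\gamma^2$ of them are retained. Every $\alpha\in A$ with $|\hat g(\alpha)|\ge\gamma$ survives, since all its prefixes have weight at least $\gamma^2$. Estimate the coefficients of the survivors to within $\gamma$, and set the others to zero. This takes $O(nM/\gamma^2)$ estimates in total, and Hoeffding's inequality with a union bound gives the stated time. \hfill$\square$

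\end{document}
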